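# Sharp Limits of Predictor Feedback for Non-Lipschitz Delay Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictor feedback with a learned predictor drives a nonlinear system with input delay into a residual set that shrinks with the prediction error, provided the dynamics are Lipschitz. We determine how far this hypothesis can be weakened. If the dynamics have a concave modulus of continuity $\omega$, the guarantee survives under Osgood's condition $\int_0^1 ds/\omega(s)=\infty$. For every other $\omega$, we construct a planar plant that a linear law makes input-to-state stable, but that no causal controller practically stabilizes under any delay $D>0$. Its optimal residual, in the worst case over solutions, lies between $E_\omega(D/2\pi)$ and $8E_\omega(6D)$, where $E_\omega$ inverts $r\mapsto\int_0^r ds/\omega(s)$. The upper bound comes from predictor feedback. We then treat fully actuated plants in $\mathbb R^n$ with a bounded, time-dependent, $\alpha$-Hölder drift, where dither can restore predictability. For $\alpha>1/2$, state and input can both be made ultimately as small as desired. For $n\ge4$ and $\alpha<\frac12-\frac1{n-1}$, the worst-case optimal residual under a large input bound $M$ has exact order $(\log M)^{-1/(1-\alpha)}$.

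## 1 Introduction

Teleoperated robots, networked power systems and biomedical devices all receive their commands after a delay. Predictor feedback compensates for the delay by evaluating a delay-free law at a forecast of the state (Krstic, 2009). For nonlinear plants the forecast must be approximated, either numerically (Karafyllis and Krstic, 2017) or by learning. Bhan et al. (2025a) showed that neural operators can approximate the predictor, and that a black-box predictor with uniform error $\epsilon$ gives semiglobal practical stability with a residual that vanishes with $\epsilon$. Later work covers unknown delays (Bhan et al., 2025b) and sampled measurements (Bhan et al., 2026).

These results assume Lipschitz dynamics, a hypothesis that Bhan et al. (2025a) regard as strong but necessary. It excludes fractional-power laws, such as those for flow through an orifice. Without delay it is often dispensable, because feedback corrects whichever solution the plant follows. With delay, the controller must act before it learns which solution that is.

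In this work, we find the exact replacement for the Lipschitz hypothesis, which is the uniqueness condition of Osgood (1898). Its sufficiency follows from classical comparison arguments. Our contribution is the converse, together with the size of the unavoidable residual. The lower bound holds for *every causal controller*, even one with an exact model, exact measurements, unlimited memory and arbitrarily large inputs. We know of no earlier lower bound of this kind for delay compensation.

We then ask whether full actuation removes the obstruction. Dither smooths a nonlinearity by averaging (Zames and Shneydor, 1976). Random forcing can even restore uniqueness (Davie, 2007; Catellier and Gubinelli, 2016), and bounded forcing does so for Hölder exponents $\alpha>1/2$ (Gerencsér, 2023; Galeati and Gerencsér, 2025). The closest negative result is due to Hess-Childs and Rowan (2026). For $\alpha<1/2$, they build a random planar drift under which each fixed Lipschitz driving path almost surely produces several solutions. Their exceptional event depends on the path, so the result does not constrain a controller that knows the plant. We borrow their alternating shears and square-root scaling, and replace randomness by an orthogonality argument in the spirit of Roth (1954). In sufficiently high dimension, this yields a sharp closed-loop law: a residual $\delta$ costs inputs of size $\exp(\Theta(\delta^{\alpha-1}))$.

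**Notations.** We write $|\cdot|$ for the Euclidean norm, $\mathbf e_i$ for the coordinate vectors, and $\operatorname{sat}_B$ for the projection onto the closed ball of radius $B$ about the origin. The input history is $(T_D(t)U)(\theta)=U(t+\theta)$ for $\theta\in[-D,0)$, and
$$\Gamma(t)=|X(t)|+\sup_{t-D\le\theta<t}|U(\theta)|.$$
We identify $\mathbb R^2$ with $\mathbb C$ and set $\hat z=z/|z|$, with $\hat 0=0$. The classes $\mathcal K,\mathcal K_\infty,\mathcal{KL}$ are the usual ones. All proofs are in the appendices.

## 2 Background and Preliminaries

We consider
$$\dot X(t)=f(X(t),U(t-D)),\qquad X\in\mathbb R^n,\ U\in\mathbb R^m,\tag{1}$$
where $f$ is continuous, $f(0,0)=0$, and $D>0$ is known. Inputs are measurable and locally bounded. Solutions are absolutely continuous and need not be unique, and stability properties refer to all of them. We keep the three structural assumptions of Bhan et al. (2025a).

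**Assumption 1** (strong forward completeness). There are a smooth $R$ and $a_1,a_2,a_3\in\mathcal K_\infty$ with $a_1(|X|)\le R(X)\le a_2(|X|)$ and $\nabla R(X)\cdot f(X,U)\le R(X)+a_3(|U|)$.

**Assumption 2.** A continuous law $\kappa$ with $\kappa(0)=0$ makes $\dot X=f(X,\kappa(X))$ globally asymptotically stable.

**Assumption 3** (input-to-state stability, ISS). There are $\beta_0\in\mathcal{KL}$ and $\sigma\in\mathcal K$ such that the solutions of $\dot X=f(X,\kappa(X)+w)$ satisfy $|X(t)|\le\beta_0(|X(0)|,t)+\sigma(\sup_{[0,t]}|w|)$.

### 2.1 Predictor feedback for Lipschitz plants

Given a state $X$ and a history $U$, the predictor equation is
$$P(s)=X+\int_{-D}^s f(P(\theta),U(\theta))\,d\theta,\qquad s\in[-D,0].\tag{2}$$
For Lipschitz $f$, its solution operator is Lipschitz. Neural operators therefore approximate it uniformly on compact sets of states and $C^1$ histories (Bhan et al., 2025a, Section 3.1, using Lanthaler et al., 2023). The main stability result of Bhan et al. (2025a) is the semiglobal estimate
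$$\Gamma(t)\le\beta(\Gamma(0),t)+\gamma(\epsilon),\qquad \beta\in\mathcal{KL},\ \gamma\in\mathcal K,\tag{3}$$
for the law $U=\kappa(\hat P)$ with prediction error at most $\epsilon$.

### 2.2 Moduli of continuity and causal controllers

A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ and $\omega(s)\ge s$. The last condition is a normalization that loses nothing on bounded sets. We replace the Lipschitz hypothesis by the following one.

**Assumption 4** (modulus $\omega$). For every $B$ there is $L_B$ such that $|f(X,U)-f(X',U)|\le L_B\,\omega(|X-X'|)$ whenever $|X|,|X'|,|U|\le B$.

Define
$$E_\omega(T)=\sup\Big\{r\ge0:\ \int_0^r\frac{ds}{\omega(s)}\le T\Big\},$$
which is finite by concavity. The modulus is *Osgood* if $\int_0^1ds/\omega(s)=\infty$, and then $E_\omega\equiv0$. Otherwise $E_\omega(T)>0$ for all $T>0$. A modulus equal to $s\log(1/s)$ near zero is Osgood. The Hölder modulus $s+s^\alpha$, $0<\alpha<1$, has $E_\omega(T)=(e^{(1-\alpha)T}-1)^{1/(1-\alpha)}$.

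A *causal controller* is any map from initial histories and continuous state paths to inputs such that $U|_{[0,t]}$ is determined by the initial history and $X|_{[0,t]}$. It may depend on the plant and on $D$. The *optimal residual* of a plant is
$$\operatorname{Res}=\inf_{\text{controllers}}\ \sup_{\text{initial data, solutions}}\ \limsup_{t\to\infty}|X(t)|.$$
We write $\operatorname{Res}_M$ when the controllers must satisfy $|U(t)|\le M$ for $t\ge0$.

## 3 Predictor Feedback under a General Modulus

We first bound the attainable prediction error and carry the bound through the loop. We then show that the resulting residual is unavoidable.

### 3.1 Approximation of the predictor

Let $S_B$ be the set of states and measurable histories bounded by $B$. A predictor $\hat{\mathcal P}$ has *error at most $\epsilon$* on a set $S$ if $|\hat{\mathcal P}(X,U)-P(0)|\le\epsilon$ for all $(X,U)\in S$ and all solutions $P$ of (2).

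**Lemma 1.** *Let Assumptions 1 and 4 hold, and fix $B,\bar D>0$. There is $L$ such that, whenever $D\le\bar D$ and $E_\omega(LD)<\epsilon\le1$, some Lipschitz predictor has error at most $\epsilon$ on $S_B$. On each compact subset of $S_B$ with $C^1$ histories, some neural operator has error at most $\epsilon$.*

### 3.2 Stability under the approximated predictor

We clip the forecast, which bounds the input a priori:
$$U(t)=\kappa\big(\operatorname{sat}_B\hat{\mathcal P}(X(t),T_D(t)U)\big).\tag{4}$$

**Theorem 2.** *Let Assumptions 1–4 hold and fix $\bar D>0$. There is $\beta\in\mathcal{KL}$ such that, for every $\Gamma_0>0$, there are $B,B',L,\epsilon^*>0$ and $\gamma\in\mathcal K$ with the following properties for all $D\le\bar D$.*

1. *If $\hat{\mathcal P}$ has error at most $\epsilon\le\epsilon^*$ on $S_{B'}$, every solution of (1), (4) with $\Gamma(0)\le\Gamma_0$ satisfies (3).*
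2. *Such predictors exist whenever $E_\omega(LD)<\epsilon\le\epsilon^*$. For Osgood $\omega$, they exist for every $\epsilon\in(0,\epsilon^*]$.*

The proof uses the error bound only at the data met along the solution. It therefore also covers a neural operator that is accurate on a compact set containing those data.

### 3.3 A matching lower bound for all causal controllers

For non-Osgood $\omega$, Theorem 2 leaves the error floor $E_\omega(LD)$. A different controller might avoid the floor, for instance by steering away from the states where solutions branch. The following two plants rule this out. The first has state $z\in\mathbb C$ and a scalar input:
$$\dot z=\Big(\tfrac12\min\big\{|U(t-D)-\operatorname{Re}z|,\,|z|\big\}-\tfrac1{16}|z|+\mathrm i\,\omega(|\operatorname{Im}z|)\Big)\hat z.\tag{5}$$
The second has state $(x,z)\in\mathbb R\times\mathbb C$, and its scalar input enters additively:
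$$\dot x=-x+\operatorname{Re}z+U(t-D),\qquad \dot z=(x^2-|z|^4)z+\mathrm i\,\omega(|\operatorname{Im}z|)\hat z.\tag{6}$$

**Theorem 3.** *Let $\omega$ be a modulus that is not Osgood. Plants (5) and (6) satisfy Assumptions 1–4, with the linear laws $\kappa=\operatorname{Re}z$ and $\kappa=-\operatorname{Re}z$ respectively. Let $D>0$.*

1. *For (5), every causal controller and every initial condition with $z(0)\ne0$ admit a solution with $\limsup_{t\to\infty}|z(t)|\ge E_\omega(D/2\pi)$. Moreover,*
$$E_\omega(D/2\pi)\le\operatorname{Res}\le8E_\omega(6D),$$
*and the upper bound holds with the infimum restricted to predictor feedback with Lipschitz predictors.*
2. *For (6), there is $\delta(D)>0$ such that every causal controller and every initial condition with $z(0)\neq0$ admit a solution with $\limsup_{t\to\infty}|X(t)|\ge\delta(D)$.*

Thus an arbitrarily small residual can be guaranteed throughout the class of Assumptions 1–4 exactly when $\omega$ is Osgood. The same is true within the control-affine plants. For the Hölder modulus, plant (5) has $\operatorname{Res}\asymp D^{1/(1-\alpha)}$ as $D\to0$, and predictor feedback achieves this order.

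In both plants, $z$ can rest on either real half-axis and can flip to the other at any moment. Damping requires knowing which side it is on. Once $|z|$ is small, a flip takes less than half the delay, and the controller can no longer know.

The worst case over solutions also has a robustness meaning. If a Lipschitz field $f_\eta$ is within $\eta$ of (5), every solution of (5) solves $\dot z=f_\eta+d(t)$ with $|d|\le\eta$. Hence the same lower bound holds for these Lipschitz plants under disturbances of size $\eta$, however small $\eta$ is.

## 4 Fully Actuated Plants

In (5) and (6), the input cannot push $z$ off the real axis. We now let the input act in every direction:
$$\dot X(t)=b(t,X(t))+U(t-D),\qquad X,U\in\mathbb R^n.\tag{7}$$
For $0<\alpha<1$, let $\mathcal H_n^\alpha$ consist of the drifts with
$$b(t,0)=0,\qquad |b|\le1,\qquad |b(t,X)-b(t',X')|\le(|t-t'|+|X-X'|)^\alpha.$$
Time dependence arises, for example, in the error dynamics of a tracking task. These plants are forward complete, and we do not impose Assumption 1 on them. Without delay, the law $-X-b(t,X)$ makes each of them exponentially ISS, with an input that tends to zero.

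**Theorem 4.** *Fix $D>0$. There are positive constants $c,C,M_0,\delta_0$, depending only on $\alpha,n,D$, such that the following hold.*

1. *For every $b\in\mathcal H_n^\alpha$ and $M\ge M_0$, we have $\operatorname{Res}_M\le C(\log M)^{-1/(1-\alpha)}$.*
2. *Let $\alpha>1/2$. For every $b\in\mathcal H_n^\alpha$ and $0<\delta\le\delta_0$, some controller with $|U|\le4$ gives $\limsup|X|\le C\delta$ and $\limsup|U|\le C\delta^\alpha$ along all solutions. In particular, $\operatorname{Res}_4=0$.*
3. *Let $n\ge4$ and $\alpha<\frac12-\frac1{n-1}$. There is $b\in\mathcal H_n^\alpha$, of period $D$ in time, for which every causal controller and every initial condition admit a solution with*
$$\max_{[jD,(j+1)D]}|X|\ \ge\ c\,\Big[\log\Big(2+\sup_{[(j-1)D,\,jD]}|U|\Big)\Big]^{-1/(1-\alpha)}\qquad\text{for all } j\ge0.\tag{8}$$

In the range of part 3, the bounds match:
$$\sup_{b\in\mathcal H_n^\alpha}\operatorname{Res}_M\asymp(\log M)^{-1/(1-\alpha)}\qquad(M\to\infty).$$
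Inequality (8) holds in every delay interval, so the exponential effort cannot be confined to a transient. It also bounds $\limsup\Gamma$ below by a positive constant, so (3) fails for small $\gamma(\epsilon)$. Taken over all dimensions, $1/2$ is therefore the critical exponent for making state and input small together.

The controllers in parts 1 and 2 are sampled predictor feedback with a dither, and they accept any sufficiently accurate black-box forecast. Part 2 takes its uniqueness step from Galeati and Gerencsér (2025). Parts 1 and 3 are self-contained.

The obstruction also affects autonomous plants in a tracking task.

**Corollary 5.** *Let $D>0$, $n\ge4$ and $\alpha<\frac12-\frac1{n-1}$. There are $c>0$ and a bounded $\alpha$-Hölder field $F$ on $\mathbb R^{n+1}$, vanishing on the line $\mathbb R\mathbf e_0$, with the following property. For $\dot X=F(X)+U(t-D)$, every causal controller and every initial condition admit a solution with*
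$$\limsup_{t\to\infty}\big(|X(t)-t\mathbf e_0|+|U(t)-\mathbf e_0|\big)\ge c.$$

## 5 Conclusion and Future Work

We determined how much regularity approximate predictor feedback needs. In particular, (1) Osgood's condition is the exact replacement for the Lipschitz hypothesis. (2) Beyond it, there is a planar plant on which predictor feedback is optimal among all causal controllers, up to constant factors in the residual and the delay. (3) For fully actuated Hölder plants, a small dither suffices above exponent $1/2$. Below $1/2$, in high enough dimension, the worst-case input is exponential in $\delta^{\alpha-1}$.

Theorem 4 gives only an upper bound when $\alpha\le1/2$ lies outside the range of part 3. We also leave open whether (8) can hold for regulation of an autonomous fully actuated plant to an equilibrium.

## References

- L. Bhan, P. Qin, M. Krstic, Y. Shi (2025a). Neural operators for predictor feedback control of nonlinear delay systems. L4DC; arXiv:2411.18964.
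- L. Bhan, M. Krstic, Y. Shi (2025b). Stabilization of nonlinear systems with unknown delays via delay-adaptive neural operator approximate predictors. arXiv:2509.26443.
- L. Bhan, P. Quawas, M. Krstic, Y. Shi (2026). Sampling-horizon neural operator predictors for nonlinear control under delayed inputs. arXiv:2603.29119.
- R. Catellier, M. Gubinelli (2016). Averaging along irregular curves and regularisation of ODEs. *Stochastic Process. Appl.* 126.
- A. M. Davie (2007). Uniqueness of solutions of stochastic differential equations. *Int. Math. Res. Not.*
- L. Galeati, M. Gerencsér (2025). Solution theory of fractional SDEs in complete subcritical regimes. *Forum Math. Sigma*; arXiv:2207.03475.
- M. Gerencsér (2023). Regularisation by regular noise. *Stoch. PDE: Anal. Comp.* 11.
- E. Hess-Childs, K. Rowan (2026). Sharp pathwise nonuniqueness for additive SDEs. arXiv:2604.23883.
- I. Karafyllis, M. Krstic (2017). *Predictor Feedback for Delay Systems: Implementations and Approximations.* Birkhäuser.
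- M. Krstic (2009). *Delay Compensation for Nonlinear, Adaptive, and PDE Systems.* Birkhäuser.
- S. Lanthaler, Z. Li, A. M. Stuart (2023). Nonlocality and nonlinearity implies universality in operator learning. arXiv:2304.13221.
- W. F. Osgood (1898). Beweis der Existenz einer Lösung der Differentialgleichung $dy/dx=f(x,y)$ ohne Hinzunahme der Cauchy-Lipschitz'schen Bedingung. *Monatsh. Math. Phys.* 9.
- K. F. Roth (1954). On irregularities of distribution. *Mathematika* 1.
- G. Zames, N. A. Shneydor (1976). Dither in nonlinear systems. *IEEE Trans. Automat. Control* 21.

## Appendix A: Technical Background

### A.1 Building closed-loop solutions

Write $u(t)=U(t-D)$ for the input that reaches the plant. Once $X$ is fixed on $[0,s]$, causality fixes $u$ on $[0,s+D]$. Any solution of the plant equation on $[s,s+D]$ with this input therefore extends the closed-loop solution. Such solutions exist by the Carathéodory existence theorem and forward completeness. All our lower bounds choose among these extensions.

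Integrating the inequality in Assumption 1 gives $\chi\in\mathcal K_\infty$, with $\chi(s)\ge s$, with the following property. On intervals of length at most $\bar D$, every solution whose initial state and input are bounded by $s$ is bounded by $\chi(s)$.

### A.2 Uniqueness under a differentiable noise

For $H\in(1,2)$, let $B^H_t=\int_0^tB_s^{H-1}ds$, where $B^{H-1}$ is an $n$-dimensional fractional Brownian motion. The following result is used only for part 2 of Theorem 4.

**Theorem 6** (Galeati and Gerencsér, 2025, Theorems 1.4 and 4.4, with $q=2$). *Let $1-\frac1{2H}<\alpha<1$, and let $g(t,y)$ be measurable, bounded, and $\alpha$-Hölder in $y$ uniformly in $t$. Almost surely, for all $y_0\in\mathbb R^n$ and $T\le1$, the equation*
$$y(t)=y_0+\int_0^tg(s,y(s))\,ds+B^H_t$$
*has exactly one continuous solution on $[0,T]$.*

## Appendix B: Proofs of the Results in Section 3

### B.1 Proof of Lemma 1

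Take $L=L_{\chi(B)+1}$. Let $f_\eta$ be globally Lipschitz and within $\eta$ of $f$ for $|X|,|U|\le\chi(B)+1$. For data in $S_B$, let $P$ be any solution of (2), and let $P_\eta$ be the solution for $f_\eta$.

While $\Delta=|P-P_\eta|\le1$, we have $\dot\Delta\le L\omega(\Delta)+\eta$ almost everywhere. So $\Delta$ needs time at least
$$\int_0^\epsilon\frac{ds}{L\omega(s)+\eta}$$
to reach $\epsilon$. As $\eta\downarrow0$, this increases to $L^{-1}\int_0^\epsilon ds/\omega$, which exceeds $D$ because $\epsilon>E_\omega(LD)$. For small $\eta$, the Lipschitz predictor $P_\eta(0)$ thus has error at most $\epsilon$.

For the last claim, apply this with some $\epsilon'\in(E_\omega(LD),\epsilon)$. Then approximate the predictor of $f_\eta$ within $\epsilon-\epsilon'$ as in Section 2.1. ∎

### B.2 Proof of Theorem 2

Choose $\bar\kappa\in\mathcal K_\infty$ with $|\kappa(X)|\le\bar\kappa(|X|)$. Set
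$$B=\chi(\Gamma_0)+\beta_0(\chi(\Gamma_0),0)+2,\qquad B'=B+\bar\kappa(B).$$
Let $\mu\in\mathcal K$ bound the modulus of continuity of $\kappa$ on the ball of radius $B$. Choose $\epsilon^*\in(0,1]$ with $\sigma(\mu(\epsilon^*))\le1$. Part 2 is Lemma 1 applied to $S_{B'}$.

For part 1, note that $|U|\le B'$ at all times and that $|X|\le\chi(\Gamma(0))<B$ on $[0,D]$. Suppose $|X|\le B$ on $[0,T+D]$. For $t\le T$, the data at time $t$ lie in $S_{B'}$, and the true trajectory solves (2). The clipped forecast is therefore within $\epsilon$ of $X(t+D)$, so $|U(t)-\kappa(X(t+D))|\le\mu(\epsilon)$. Assumption 3 gives
$$|X(t+D)|\le\beta_0(\chi(\Gamma(0)),t)+\sigma(\mu(\epsilon))\le B-1.$$
Hence $|X|$ never reaches $B$, and this bound holds for all $t\ge0$. Also,
$$|U(t)|\le\bar\kappa(|X(t+D)|+\epsilon)\le\bar\kappa\big(2\beta_0(\chi(\Gamma(0)),t)\big)+\bar\kappa\big(2\sigma(\mu(\epsilon))+2\epsilon\big).$$
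Adding these bounds to those on the first delay interval gives (3), with $\beta$ depending only on $\beta_0,\chi,\bar\kappa,\bar D$. ∎

### B.3 Proof of Theorem 3

**Step 1: the assumptions.** For a fixed input, (5) has the form $g(z)\hat z$ with $g(0)=0$. Since $\omega$ is subadditive and $\omega(s)\ge s$, we have $|g(z)-g(z')|\le2\omega(\Delta)$, where $\Delta=|z-z'|$. For $z\neq0$,
$$|g(z)\hat z-g(z')\hat z'|\le2\omega(\Delta)+2\omega(|z|)\min\{2,\,2\Delta/|z|\}\le6\omega(\Delta).$$
The last step uses monotonicity if $\Delta\ge|z|$ and concavity otherwise. The case $z=0$ is immediate. So (5) satisfies Assumption 4 globally with constant $6$. The same calculation covers the only non-smooth term of (6).

Write $z=re^{\mathrm i\theta}$. In (5),
$$\dot r=\tfrac12\min\{|u-\operatorname{Re}z|,r\}-\tfrac1{16}r.\tag{9}$$
Thus $R=r^2$ satisfies $\dot R\le R$. With $u=\operatorname{Re}z+w$, we get
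$$r(t)\le e^{-t/16}r(0)+8\sup_{[0,t]}|w|.\tag{10}$$
This verifies Assumptions 1–3 for (5).

In (6), $u=-\operatorname{Re}z+w$ gives $\dot x=-x+w$ and $\dot r=(x^2-r^4)r$. This is a cascade of two ISS systems, so Assumptions 2 and 3 hold. For arbitrary $u$, Young's inequality gives
$$\tfrac{d}{dt}x^2\le x^2+\tfrac12r^2+u^2,\qquad \tfrac d{dt}x^4\le r^4+27u^4,\qquad \tfrac d{dt}r^2\le x^4+r^4-2r^6.$$
Since $2r^4-2r^6\le r^2/2$, the function $R=x^2+x^4+r^2$ satisfies $\dot R\le R+u^2+27u^4$. This is Assumption 1.

**Step 2: the upper bound.** The field (5) is Lipschitz in $U$. Mollifying it in $z$ gives globally Lipschitz fields that converge to it uniformly. For every $\epsilon>E_\omega(6D)$, the argument of B.1 then yields a predictor with error at most $\epsilon$ on all data.

This predictor is Lipschitz for the $L^1$ norm of the history. So $U(t)=\operatorname{Re}\hat{\mathcal P}(z(t),T_D(t)U)$ is a uniquely solvable Volterra equation for $U$, and it defines a causal controller. By (10), every solution has $\limsup r\le8\epsilon$.

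**Step 3: staying and flipping.** Put $\rho=E_\omega(D/2\pi)>0$. In both plants $\dot r/r$ is locally bounded, so a solution with $z(0)\ne0$ never reaches $z=0$. Also $\dot\theta=\omega(r|\sin\theta|)/r\ge0$.

*(a) If $r\le\rho$ on a closed interval of length $D/2$, then $z$ is real at some time in that interval.*

Indeed, concavity gives $\dot\theta\ge\omega(\rho|\sin\theta|)/\rho$. A closed time interval on which $\sin\theta\ne0$ therefore has length less than
$$\int_0^\pi\frac{\rho\,d\theta}{\omega(\rho\sin\theta)}\le2\int_0^{\pi/2}\frac{\rho\,d\theta}{\omega(2\rho\theta/\pi)}=\pi\int_0^\rho\frac{ds}{\omega(s)}=\frac D2.$$

*(b) Let $z(s)$ be real and nonzero, and fix $u$ on $[s,s+D]$. There is a staying solution, which remains on the same half-axis. There is also a flipping solution, which either has $r\ge\rho$ at some time or lies on the opposite half-axis throughout $[s+D/2,s+D]$.*

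For the first, set $\operatorname{Im}z=0$ and solve the remaining equations. For the second, rotate $z(s)$ by a small angle $\eta>0$. Follow any solution until it meets the real axis, necessarily on the opposite side, and then stay. These solutions are uniformly bounded and equi-Lipschitz. As $\eta\downarrow0$, a subsequence converges uniformly to a solution from the original state. If the limit has $r<\rho$ throughout, so do all late terms of the subsequence. By (a), they lie on the opposite half-axis from time $s+D/2$ on, and so does the limit.

**Step 4: one of the two solutions grows.** We claim that there are $\delta\in(0,\rho]$ and a positive nondecreasing function $G$ on $(0,\infty)$ with the following property. If both solutions in (b) remain in $\{|X|<\delta\}$, then one of them satisfies
$$\log r(s+D)-\log r(s)\ge G(r(s)).\tag{11}$$

For (5), take $\delta=\rho$. At each time in $[s+D/2,s+D]$, the two solutions lie on opposite half-axes. One of them therefore has $u\operatorname{Re}z\le0$, and for it the minimum in (9) equals $r$. For one of the two solutions, this happens on a set of times of measure at least $D/4$. So (11) holds with $G=D/8-D/16=D/16$.

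For (6), take $\delta\le\min\{\rho,1\}$ with $e^{\delta^2D}\le2$. Then both radii stay in $[r(s)/2,2r(s)]$. On $[s+D/2,s+D]$, the difference $\Delta$ of the two $x$-components, taken in the appropriate order, satisfies $\dot\Delta+\Delta\ge r(s)$. Let $\psi\ge0$ be a translate of a fixed smooth bump, supported in this interval. Integration by parts gives
$$r(s)\int\psi\le\int(\psi-\dot\psi)\Delta.$$
By Cauchy–Schwarz, $\int\Delta^2\ge4c_Dr(s)^2$ for some $c_D>0$ depending only on $D$. One of the solutions thus has $\int x^2\ge c_Dr(s)^2$. For it, the left side of (11) is at least $c_Dr(s)^2-16Dr(s)^4$. Requiring also $32D\delta^2\le c_D$ gives (11) with $G(r)=c_Dr^2/2$.

**Step 5: the closed loop.** Fix a controller and an initial condition with $z(0)\ne0$. Using A.1, extend the solution arbitrarily until $z$ is real, say at time $s$. Then play a *round* on $[s,s+D]$:

- If one of the two solutions in (b) has $|X|\ge\delta$ at some time, follow it.
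- Otherwise, follow one that satisfies (11).

Repeat this procedure indefinitely.

Suppose $|X(t)|<\delta$ for all large $t$. By (a), there are infinitely many rounds. All late rounds are of the second kind, so they end on the real axis and follow one another without gaps. By (11), $r$ then grows at least geometrically, a contradiction. Hence $\limsup|X|\ge\delta$, which proves both lower bounds. ∎

## Appendix C: Proofs of the Results in Section 4

Constants in this appendix depend only on $\alpha,n,D$.

### C.1 A sampled predictor feedback

Let $\delta>0$ satisfy $\delta^\alpha\le1/6$ and $\delta^{1-\alpha}\le D$. Put $h=D/\lceil D\delta^{\alpha-1}\rceil$ and $t_i=ih$. Then
$$3\delta\le\tfrac12\delta^{1-\alpha}\le h\le\delta^{1-\alpha}\le1.$$
Let $\mathcal V$ be a finite $\delta^\alpha$-net of the closed ball of radius $3$, contained in that ball. Given a Lipschitz path $\xi$, call $u$ *admissible* if $u=v_i+\dot\xi$ on each $[t_i,t_{i+1})$, with $v_i\in\mathcal V$.

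**Lemma 7.** *Suppose that, for all $i$:*

- *(D1) $|\xi(t)-\xi(t_i)|\le\delta$ on $[t_i,t_{i+1}]$.*
- *(D2) Two solutions with the same state at $t_i$ and the same admissible input differ by at most $\delta/2$ at $t_i+D$.*

*Then a causal controller producing admissible inputs achieves $\limsup|X|\le C\delta$ and $\limsup|v_i|\le C\delta^\alpha$ along all solutions.*

*Proof.* At time $t_i-D$, the controller knows the current state and the input on $[t_i-D,t_i)$. Let $\hat P_i$ be any point within $\delta/2$ of the value at $t_i$ of some solution with these data. Choose $v_i\in\mathcal V$ within $\delta^\alpha$ of $-\operatorname{sat}_{3h}(\hat P_i)/h$.

Write $x_i=X(t_i)$ and $s_i=\max_{[t_i,t_{i+1}]}|X|$. For $t_i\ge2D$, (D2) gives $|\hat P_i-x_i|\le\delta$, so $|hv_i+\operatorname{sat}_{3h}x_i|\le2\delta$. Using (D1) and $|b(t,X)|\le\min\{1,|X|^\alpha\}$, we obtain
$$|x_{i+1}|\le(|x_i|-3h)_++3\delta+h\min\{1,s_i^\alpha\},\qquad s_i\le|x_i|+3\delta+h\min\{1,s_i^\alpha\}.$$
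The first inequality implies $|x_{i+1}|\le\max\{|x_i|-h,2h\}$, so eventually $|x_i|\le2h$. Then $\bar s=\limsup s_i$ is finite and satisfies $\bar s\le6\delta+2h\bar s^{\alpha}$. Hence $\bar s/\delta\le6+2(\bar s/\delta)^\alpha$, which gives $\bar s\le C\delta$. Finally, $|v_i|\le(|x_i|+2\delta)/h$. ∎

### C.2 Proof of Theorem 4, part 1

Split the cube $Q=[0,\delta/\sqrt n]^n$ into $K^n$ equal subcubes, where $K$ is a large integer. Let $\xi$ have period $1/K$, with each period split into $K^n$ equal cells. In the $j$th cell, $\xi$ moves linearly to the center of the $j$th subcube during the first fraction $1/K$ of the cell, and then rests. Thus (D1) holds and $|\dot\xi|\le K^{n+2}$.

Let $\bar b(t,y)$ be the mean of $b(t,y+\cdot)$ over $Q$. Each spatial partial derivative of $\bar b$ is a difference of means over opposite faces, divided by the side length. So $\bar b$ is Lipschitz in $y$ with constant $C\delta^{\alpha-1}$.

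Under an admissible input, $Y=X-\xi$ satisfies $\dot Y=b(t,Y+\xi)+v_i$ and $|\dot Y|\le4$. On a time interval of length $1/K$, freezing $(t,Y)$ changes $b$ and $\bar b$ by at most $(5/K)^\alpha$. The time average of the frozen $b$ differs from the frozen $\bar b$ by at most $2/K+K^{-\alpha}$. An incomplete period contributes at most $2/K$ to the integral. Therefore
$$\Big|\int_s^{s'}\big[b(t,Y+\xi)-\bar b(t,Y)\big]dt\Big|\le CK^{-\alpha}\qquad(0\le s'-s\le D).$$
By Gronwall's inequality, the two solutions in (D2) differ by at most $CK^{-\alpha}\exp(C\delta^{\alpha-1})$. This is at most $\delta/2$ for $K=\lceil\exp(C_1\delta^{\alpha-1})\rceil$ with $C_1$ large.

Lemma 7 now gives residual $C\delta$ with $|U|\le3+K^{n+2}\le\exp(C_2\delta^{\alpha-1})$. For large $M$, choose $\delta$ so that the last quantity equals $M$. ∎

### C.3 Proof of Theorem 4, part 2

Since $\alpha>1/2$, there is $H\in(1,2)$ with $\alpha>1-\frac1{2H}$. Fix $i$, and apply Theorem 6 to the finitely many drifts $b(t_i+\cdot,\cdot)+v$, $v\in\mathcal V$.

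A centered Gaussian measure on a separable Banach space gives positive mass to every ball about the origin. Hence some sample path has the uniqueness property for all these drifts and also satisfies $\sup_{[0,1]}|B^{H-1}|\le\delta^\alpha$. With this path, set $\xi(t)=\xi(t_i)+B^H_{t-t_i}$ on $[t_i,t_{i+1}]$.

Then $|\dot\xi|\le\delta^\alpha$, which implies (D1). Uniqueness from every state on each sampling interval implies (D2). Lemma 7 gives the claim, with $|U|\le3+\delta^\alpha\le4$. ∎

### C.4 Proof of Theorem 4, part 3

In the first half of each period, the drift separates two solutions by an inverse power of the input bound. In the second half, it amplifies the separation exponentially.

**The drift.** Put $d=n-1$, $q=2n+1$ and $\ell=D/2$. By hypothesis $d(\frac12-\alpha)>1$, so we may fix a positive integer $A$ with $A\big(d(\tfrac12-\alpha)-1\big)\ge2$. Define
$$K_k=q^{Ak},\qquad N_k=K_k^d,\qquad r_k=K_k^{1-d},\qquad \tau_k=\ell q^{-k}/N_k.$$

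Call $[0,\ell]$ the *block of level 1*. Cut each block of level $k$, which has length $\ell q^{1-k}$, into $q$ equal intervals. The $n+1$ odd-numbered intervals are blocks of level $k+1$. For $1\le i\le n$, interval number $2i$ is a *shear of level $k$ in direction $i$*.

Cut each such shear into $N_k$ slots of length $\tau_k$, labelled by the vectors $\nu\in\{1,3,\dots,2K_k-1\}^d$. Let $X^{(i)}\in\mathbb R^d$ denote $X$ with its $i$th entry removed. On the slot $[t_\nu,t_\nu+\tau_k]$, set
$$b(t,X)=c_0\,\tau_k^\alpha\,\sin\frac{\pi(t-t_\nu)}{\tau_k}\,\sin\frac{2\pi\,\nu\cdot X^{(i)}}{r_k}\;\mathbf e_i.$$
Set $b=0$ at the remaining times of $[0,\ell]$. On $[\ell,D]$, set
$$b(t,X)=c_0\sin\frac{\pi(t-\ell)}{\ell}\,\phi(X_1)\,\mathbf e_1,\qquad \phi(s)=\operatorname{sgn}(s)\min\{1,|s|\}^\alpha.$$
Extend $b$ periodically in time.

We have $b(t,0)=0$, and
$$\tau_k|\nu|/r_k\le\sqrt d\,D\,q^{-k}.\tag{12}$$
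So each slot term, extended by zero in time, is bounded by $c_0\tau_k^\alpha$ and is $Cc_0\tau_k^{\alpha-1}$-Lipschitz in $(t,X)$. Its $\alpha$-Hölder constant is therefore at most $Cc_0$. The same bound holds for the term on $[\ell,D]$. Any two times involve at most two terms, so $b\in\mathcal H_n^\alpha$ for small $c_0>0$.

To cover Corollary 5 as well, we study the slightly more general equation
$$\dot X=\lambda(t)\,b(t,X)+u(t)\quad\text{on }[0,D],\qquad \tfrac12\le\lambda\le2,\quad|u|\le M,\tag{13}$$
with $\lambda$ and $u$ measurable. Put $W(t)=\int_0^tu$ and $Y=X-W$, so that $\dot Y=\lambda\,b(t,Y+W)$.

By the choice of $A$,
$$\frac{\tau_k^{1+\alpha}\sqrt{N_k}}{r_{k-1}}=\ell^{1+\alpha}q^{-A(d-1)}\,q^{\,k[A(d(1/2-\alpha)-1)-1-\alpha]}\longrightarrow\infty.$$
Fix $k_0\ge1$ such that this ratio is at least $9/c_0$ for all $k\ge k_0$. Let $k_*$ be the least $k\ge k_0$ with $q^k\ge6\sqrt d\,DM$. Then, for some constant $p$,
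$$r_{k_*-1}\ge(2+M)^{-p}.\tag{14}$$

**Lemma 8.** *Across a shear of level $k\ge k_*$ in direction $i$, the vector $y=Y^{(i)}$ is constant and $Y_i$ changes by an amount $\Phi(y)$. On every translate of $[0,r_k]^d$, the function $\Phi$ takes all values in $[-r_{k-1},r_{k-1}]$.*

*Proof.* Integrating over the slots gives $\Phi(y)=\operatorname{Im}\sum_\nu c_\nu e^{2\pi\mathrm i\,\nu\cdot y/r_k}$, where
$$c_\nu=c_0\tau_k^\alpha\int_{t_\nu}^{t_\nu+\tau_k}\lambda(t)\sin\frac{\pi(t-t_\nu)}{\tau_k}\,e^{2\pi\mathrm i\,\nu\cdot W^{(i)}(t)/r_k}\,dt.$$
By (12), the phase in this integral varies by at most $2\pi\sqrt d\,DMq^{-k}\le\pi/3$. Hence
$$|c_\nu|\ge c_0\tau_k^\alpha\cdot\frac12\cdot\cos\frac\pi3\cdot\frac{2\tau_k}\pi=\frac{c_0\tau_k^{1+\alpha}}{2\pi}.$$
The frequencies $\pm\nu$ are all distinct. Whatever the phases of the $c_\nu$, the mean of $\Phi^2$ over a period cube is therefore $\frac12\sum_\nu|c_\nu|^2$. It follows that
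$$\max|\Phi|\ge\tfrac19c_0\tau_k^{1+\alpha}\sqrt{N_k}\ge r_{k-1}.$$
Since $\nu_1$ is odd, $\Phi(y+\frac12r_k\mathbf e_1)=-\Phi(y)$. Periodicity and the intermediate value theorem finish the proof. ∎

**Lemma 9.** *Let $J$ be a block of level $k\ge k_*$. For every $Y_0\in\mathbb R^n$ and $\zeta\in[-r_{k-1},r_{k-1}]^n$, some solution on $J$ takes $Y$ from $Y_0$ to $Y_0+\zeta$.*

*Proof.* A *task* for a block of level $j$ is a pair of start and end points whose difference lies in $[-r_{j-1},r_{j-1}]^n$. We first reduce the given task to tasks for the sub-blocks.

Put $y_i=Y_0+\sum_{i'<i}\zeta_{i'}\mathbf e_{i'}$ for $1\le i\le n+1$. By Lemma 8, for each $i\le n$ there is an offset $o_i\in[0,r_k]^n$ such that shear $i$ carries $y_i+o_i$ exactly to $y_{i+1}+o_i$. Set $o_0=o_{n+1}=0$. Assign to the $i$th sub-block the start point $y_i+o_{i-1}$ and the end point $y_i+o_i$. Their difference lies in $[-r_k,r_k]^n$, so this is a task of level $k+1$.

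Iterate the reduction down to level $j$. Define a continuous path $Y^j$ from $Y_0$ to $Y_0+\zeta$ by using the true solutions on the shears of levels $k,\dots,j-1$ and linear interpolation on the blocks of level $j$. On these blocks, its speed is at most
$$\frac{\sqrt n\,r_{j-1}}{\ell q^{1-j}}\le\frac{\sqrt n}\ell.$$
Their total length is $((n+1)/q)^{j-k}|J|$, which tends to zero.

So the paths $Y^j$ are equi-Lipschitz and satisfy the integral equation up to an error that tends to zero uniformly. By Arzelà–Ascoli and the continuity of $b$, a subsequence converges to a solution with the required endpoints. ∎

**Lemma 10.** *From every initial state, (13) has a solution with $\max_{[0,D]}|X|\ge c\,[\log(2+M)]^{-1/(1-\alpha)}$.*

*Proof.* The last block of level $k_*$ ends at time $\ell$. Follow any solution up to the start of this block. Lemma 9 gives two continuations that differ by $r_{k_*-1}\mathbf e_1$ at time $\ell$. Extend both to time $D$, and let $\delta$ be the larger of their maximal norms. If $\delta>1$, the claim holds for small $c$, so assume $\delta\le1$.

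The difference $\Delta$ of their first coordinates stays positive, because $\phi$ is nondecreasing. On $[-\delta,\delta]\setminus\{0\}$ we have $\phi'\ge\alpha\delta^{\alpha-1}$. Hence, on $[\ell,D]$,
$$\dot\Delta\ge\tfrac12c_0\,\alpha\,\delta^{\alpha-1}\sin\frac{\pi(t-\ell)}\ell\;\Delta.$$
Integrating and using (14),
$$2\ge\Delta(D)\ge(2+M)^{-p}\exp\big(c_0\alpha\ell\,\delta^{\alpha-1}/\pi\big).$$
Thus $\delta^{\alpha-1}\le C\log(2+M)$, which is the claim. ∎

Now fix a causal controller and an initial condition. Once the solution is built up to time $jD$, the input on $[jD,(j+1)D]$ is fixed by A.1. Apply Lemma 10 on this period with $\lambda=1$ and $M=\sup_{[(j-1)D,jD]}|U|$. Induction on $j$ gives a closed-loop solution satisfying (8). ∎

### C.5 Proof of Corollary 5

Let $b$ be the drift of C.4 built with period $D/4$. Write $X=(X_0,X')$ and $u=(u_0,u')$, and set $F(X)=(0,b(X_0,X'))$. We build the solution one interval $[jD,(j+1)D]$ at a time, as in A.1.

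If $|u-\mathbf e_0|>1/2$ somewhere on the interval, extend the solution arbitrarily. Otherwise $\dot X_0=u_0\in[\frac12,\frac32]$, so $X_0$ advances by at least $D/2$ and covers a full period of $b$. With $X_0$ as the time variable,
$$\frac{dX'}{dX_0}=\lambda\,b(X_0,X')+\lambda u',\qquad \lambda=1/u_0\in[\tfrac23,2],\quad|\lambda u'|\le1.$$
Lemma 10 with $M=1$ gives an extension on which $|X'|$ reaches a fixed constant $c'>0$.

In every interval, therefore, either the input error exceeds $1/2$ or the tracking error reaches $c'$. The claim follows with $c=\min\{1/2,c'\}$. ∎
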